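# Markovian Experimental Design for Analytic Models: What Slow Concept Drift Reveals, and How Fast

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a non-linear model can be tracked under concept drift when the available experiments are too few to determine its parameters. The model is real-analytic with polynomially growing derivatives, the candidate experiments form a fixed finite set, and the parameters follow isotropic, mean-reverting Gaussian dynamics of known rate $\varepsilon\to0$. We show that, over horizons of order $1/\varepsilon$, a non-constant analytic function of the parameters can be tracked consistently if and only if it is determined by iterated inner products of gradients of the model outputs. The optimal squared error, in probability, then has order exactly $\varepsilon^{2^{-j}}$, where the integer $j$ is given by a rank condition. Every $j\ge1$ occurs. Round-robin selection attains this rate, and no adaptive design improves it. As a consequence, the prediction of a fully connected tanh network of any depth and width can be tracked at every input from the labels of $d_0+1$ fixed generic inputs, where $d_0$ is the input dimension. Finally, a generic quadratic model with $d$ parameters and $12\le p\le d$ experiments has optimal squared error $\varepsilon^{\Theta(\log p/\log d)}$.

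## 1 Introduction

A learner facing concept drift must keep collecting labels, and must decide which ones to collect. Yıldız et al. [1] formalize this as *Markovian experimental design*: the parameters follow mean-reverting Gaussian dynamics, and the learner selects experiments from a candidate set at every stage. For linear models, they compute the steady-state error and optimize it by convex programming. For non-linear models, they linearize through an extended Kalman filter (EKF), note that identifiability may fail, and leave guarantees open.

The difficulty is greatest when the number of parameters $d$ exceeds the number of candidates $p$. The non-linear steady-state analysis of [1] assumes a Jacobian of rank $d$, which requires $p\ge d$. Yet on six of its seven datasets, the networks have more parameters than there are candidates at a stage. Along directions missed by the Jacobian, the linearized analysis returns the prior variance, however slow the drift. This leads to the question we answer: *what can a given set of experiments reveal about a drifting non-linear model, and at what rate under the best design?*

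The linearized answer turns out to be wrong. Labels measure the model outputs. The fluctuations of the outputs measure the inner products of their gradients. These inner products also drift, so their fluctuations measure further functions of the parameters, and so on. We prove that this mechanism accounts for everything that can be learned, and that each iteration halves the error exponent. For analytic models with polynomially growing derivatives and a fixed finite candidate set, our contributions are the following:

- We characterize the analytic functions of the parameters that can be tracked over horizons of order $1/\varepsilon$ as the drift rate $\varepsilon$ vanishes. No rank or injectivity assumption is made.
- We show that the optimal squared error of each such non-constant function, in probability, has one of the orders
$$\varepsilon^{1/2},\quad \varepsilon^{1/4},\quad \varepsilon^{1/8},\quad\dots,$$
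and we determine which. The lower bounds hold for all adaptive designs. The upper bounds use round-robin selection and do not require the mean fixed-point.
- We prove that $d_0+1$ fixed generic inputs in $\mathbb R^{d_0}$ suffice to track all predictions of a fully connected tanh network of arbitrary size. For generic quadratic models, we determine the trade-off between the number of experiments and the exponent, up to a constant factor.

Technically, the upper bound rests on a transformation of noisy measurements that can be iterated indefinitely. For the lower bound, we choose coordinates in which the diffusion coefficient is triangular, and couple two trajectories through a cascade of feedback controls, one for each time scale.

## 2 Related Work

Non-linear experimental design is classically built on the Fisher information of a fixed parameter [2]. Active sampling for changing parameters is studied in [3], and EKF training of networks on streams in [4]. We adopt the dynamics of [1], but analyze the true estimation problem instead of its linearization.

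After rescaling time, slow drift becomes filtering with small observation noise. Picard [5] gives conditions under which the EKF is efficient in small-noise problems. Zeitouni & Dembo [6] and van Handel [7] ask when the stationary filtering error vanishes with the noise; the latter gives an abstract criterion, made explicit for finite-state and linear Gaussian signals. The idea that quadratic variation is an additional observation is not ours. Fleming & Pardoux [8] use it to separate the branches of a scalar observation function, and Joannides & LeGland [9] discuss it for noiseless observations. Iterated gradient products also appear in the theory of gradient control systems [10].

A related thread estimates volatility from noisy high-frequency data. Our estimator iterates a form of pre-averaging [11]. Our second exponent agrees with the minimax rate for spot volatility of smoothness $1/2$ [12], and volatility of volatility has been estimated as well [13]. Our lower bound borrows the device of generalized couplings from ergodic theory [14]. Our network theorem adapts Fefferman's analysis of accumulating poles [15], which assumes access to the network on a continuum of inputs.

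To our knowledge, the closest work is by Picard [16]. He jointly estimates a noisily observed semimartingale and its quadratic variation, and obtains filters with two time scales for non-injective observations under a detectability assumption. This corresponds to the first two levels of our hierarchy. We treat all levels, prove matching lower bounds under adaptive design, and show that the resulting list of rates is exhaustive for analytic models.

## 3 Tracking Non-linear Models under Concept Drift

### 3.1 Problem Setting

**Concept Drift.** We use the dynamics of [1], scaled to have unit stationary covariance:
$$\beta_{k+1}=\rho\beta_k+(1-\rho)\beta_*+w_k,\qquad w_k\sim\mathcal N(0,(1-\rho^2)I_d),\qquad \rho=e^{-\varepsilon/2},$$
with $\beta_0\sim\mathcal N(\beta_*,I_d)$. Equivalently, $\beta_k=X_{k\varepsilon}$, where
$$dX_t=\tfrac12(\beta_*-X_t)\,dt+dW_t. \tag{1}$$
The learner knows $\varepsilon$. We let $\varepsilon\to0$ with everything else fixed. We also fix $t_0>0$ and write $k_\varepsilon=\lceil t_0/\varepsilon\rceil$.

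**Label Collection.** The candidates are $x_1,\dots,x_p$, and $h_i(\beta)=h(x_i,\beta)$ is the known model output at $x_i$. At each stage the learner conducts $n\ge1$ experiments. Experiment $i$ returns $h_i(\beta_k)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. The learner then outputs an estimate $\hat g_k$ of a *target* $g(\beta_k)$, such as $\beta_k$ itself or the prediction at an unseen input.

A *policy* consists of a selection rule and an estimator. Both may be randomized and may use the entire history. *Round-robin selection* conducts experiment $1+(k\bmod p)$ at stage $k$; we use only one of its labels per stage.

**Standing Assumptions.** Each $h_i$ is real-analytic on $\mathbb R^d$, and it and each of its partial derivatives of every order grow at most polynomially. The target $g$ is real-analytic, non-constant, and possibly vector-valued. Polynomials and tanh networks qualify.

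**Brackets and Depth.** For scalar functions on $\mathbb R^d$, let $\Gamma(f,f')=\nabla f^\top\nabla f'$. Define
$$\mathcal T_1=\{h_1,\dots,h_p\},\qquad \mathcal T_{j+1}=\mathcal T_j\cup\{\Gamma(f,f'):f,f'\in\mathcal T_j\}.$$
We call these functions *brackets*. The second level adds the entries of the tangent kernel on the candidates. Let $\Phi_j$ be the vector of all functions in $\mathcal T_j$, and let
$$E_j(b)=\operatorname{span}\{\nabla f(b):f\in\mathcal T_j\},\qquad r_j=\max_b\dim E_j(b),\qquad r=\max_j r_j.$$

**Definition 1.** The *depth* of $g$ is the least $j\ge1$ such that, for almost every $b$, the gradient of each component of $g$ at $b$ lies in $E_j(b)$. It is infinite if no such $j$ exists. An analytic function is *drift-identifiable* if it is almost everywhere equal to a Borel function of the collection of all brackets.

### 3.2 Model Estimation

We first show that every bracket can be tracked.

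**Theorem 1.** *Let $f\in\mathcal T_j$. Under round-robin selection, there is an estimator such that, for all small $\varepsilon$ and all $k\ge k_\varepsilon$,*
$$\mathbb E|\hat f_k-f(\beta_k)|^2\le C\varepsilon^{2^{-j}}.$$
*It is a polynomial in the last $O(\varepsilon^{2^{-j}-1})$ labels. Its coefficients depend only on $\varepsilon$, $p$, $j$, and the formal expression of $f$ as a bracket.*

The proof is in App. A. The estimator uses neither $\beta_*$, nor $\sigma$, nor the functions $h_i$.

### 3.3 Limits of Design Selection

Next, we show that no choice of experiments yields a better exponent.

**Theorem 2.** *Let $g$ have depth $j<\infty$. There is $c>0$ such that, for all small $\varepsilon$, all $k\ge k_\varepsilon$, and every policy, even one that knows $\beta_*$,*
$$\mathbb P\big(\|\hat g_k-g(\beta_k)\|^2\ge c\,\varepsilon^{2^{-j}}\big)\ge c.$$
*If the depth is infinite, the same holds with $\varepsilon^{2^{-j}}$ replaced by $1$.*

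The proof is in App. C, and uses coordinates constructed in App. B.

### 3.4 The Optimal Tracking Rate

Depth is a local notion, and distant parameters may still be confused with each other. Our main result accounts for both effects.

**Theorem 3.** *Under the standing assumptions:*

*(a) If $g$ is drift-identifiable, then its depth $j$ is at most $d$. Under round-robin selection, an estimator that uses neither $\beta_*$ nor $\sigma$ satisfies*
$$\lim_{M\to\infty}\ \limsup_{\varepsilon\to0}\ \sup_{k\ge k_\varepsilon}\ \mathbb P\big(\|\hat g_k-g(\beta_k)\|^2>M\varepsilon^{2^{-j}}\big)=0.$$
*By Thm. 2, this rate is optimal among all policies.*

*(b) If $g$ is not drift-identifiable, there is $c>0$ such that, for all small $\varepsilon$, every policy has $\mathbb P(\|\hat g_k-g(\beta_k)\|^2\ge c)\ge c$ at stage $k=k_\varepsilon$.*

The proof is in App. D. The candidate set therefore fixes the exponent; adaptivity and the budget $n$ cannot improve it. If $g$ has depth $j$ and is a Lipschitz function of $\Phi_j$, Thms. 1 and 2 also show that the optimal *mean* squared error is $\Theta(\varepsilon^{2^{-j}})$.

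For a linear model, all brackets beyond the first level are constant. The only depths are then $1$ and $\infty$, in agreement with [1, Lemma 1]. At the other extreme, when the brackets have full rank, only rigid symmetries remain hidden.

**Corollary 1.** *If $r=d$, then $g$ is drift-identifiable if and only if $g\circ R=g$ for every Euclidean isometry $R$ with $h_i\circ R=h_i$ for all $i$.*

## 4 How Many Experiments Are Needed?

### 4.1 Neural Networks

Without drift, $p$ candidates reveal at most the $p$ corresponding outputs. Slow drift changes this entirely.

**Theorem 4.** *Let $h$ be a fully connected network on $\mathbb R^{d_0}$ with any positive number of tanh layers, of any widths, and an affine scalar output. Let $\beta$ comprise all weights and biases. Suppose the vectors $\bar x_i=(x_i,1)$ span $\mathbb R^{d_0+1}$ and no two are orthogonal. Then $h(x,\cdot)$ is drift-identifiable for every $x\in\mathbb R^{d_0}$.*

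The proof is in App. E. The hypothesis holds for $d_0+1$ generic inputs. By Thm. 3, the error at any unseen input then vanishes as a power of $\varepsilon$, with an exponent that depends on the network.

### 4.2 Quadratic Models

**Every Exponent Occurs.** Take a single experiment $h_1(\beta)=\beta^\top A\beta$, where $A$ is diagonal with distinct non-zero entries $a_1,\dots,a_d$. Up to non-zero factors, $\mathcal T_j$ consists of the forms $\beta^\top A^l\beta$ with $1\le l\le2^{j-1}$.

The target $g(b)=b_1^2$ thus has depth at most $j$ exactly when some polynomial of degree at most $2^{j-1}$ vanishes at $0,a_2,\dots,a_d$ but not at $a_1$. This happens exactly when $2^{j-1}\ge d$, and $g$ is then linear in $\Phi_j$. For $d=2^{j-1}$, the optimal mean squared error is therefore $\Theta(\varepsilon^{2^{-j}})$.

With several experiments, the exponent can be much larger.

**Theorem 5.** *Let $j$ be the depth of the target $g(\beta)=\beta$.*

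*(a) For every model, $2^{-j}\le\dfrac{\log(p+1)}{2\log(d+1)}$.*

*(b) Let $p\ge2$. For Lebesgue-almost every model $h_i(\beta)=\frac12\beta^\top A_i\beta+c_i^\top\beta$ with symmetric $A_i$, the target is drift-identifiable. Its depth is $1$ if and only if $d\le p$, and $2$ if and only if $p<d\le p(p+3)/2$. If $12\le p\le d$, then*
$$2^{-j}\ge\frac{\log\lfloor p/6\rfloor}{4\log d}.$$

The proof is in App. F. In particular, about $\sqrt{2d}$ experiments track all $d$ parameters of a generic quadratic model with squared error of order $\varepsilon^{1/4}$.

## 5 Conclusion

For analytic models under slow Gaussian drift, the brackets of the candidate experiments determine what can be tracked over horizons of order $1/\varepsilon$, and their ranks determine the optimal rate. Several questions remain open. One is the optimal constant at depth two and beyond, where design weights and adaptivity may matter. Others are the exact depth of a given architecture and the efficient recovery of predictions from brackets. Limitations are collected in App. G.

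## A Proof of Theorem 1

A *statistic of length $\tau$* is a polynomial in the round-robin labels collected in a time window $[s,s+\tau)$, where $s$ and $\tau$ are multiples of $p\varepsilon$. Shift the window to start at time $0$. The statistic is then a function of the initial state $b=X_0$ and of the drift and label noise in the window.

For such a random function, write $Z=O_*(\eta)$ if $Z$ is smooth in $b$ and, for every multi-index $\alpha$ and every $q\ge1$,
$$\|\partial_b^\alpha Z(b)\|_{L^q}\le C_{\alpha,q}\,\eta\,(1+|b|)^{C_{\alpha,q}},$$
with constants independent of $\varepsilon$. These bounds justify differentiation under the expectation $\mathbb E_b$.

By (1), $X_t=e^{-t/2}b+(\text{a term independent of }b)$, and $X_t=b+W_t+O_*(t)$. For times up to $1$, this gives the following rules.

1. Orders multiply under products. They are preserved by expectation, and by evaluating a statistic on a later window.
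2. If $\phi=O_*(1)$ is deterministic, Taylor's formula gives $\phi(X_t)=\phi(b)+\nabla\phi(b)^\top W_t+O_*(t)$. In particular, $\phi(X_t)=\phi(b)+O_*(\sqrt t)$.
3. If $Z=O_*(1)$ and $\mathbb E_bZ=0$ for all $b$, then the average of its copies on $N$ consecutive windows is $O_*(N^{-1/2})$.

For rule 3, note that $\partial X_t/\partial b$ is deterministic. Every $b$-derivative of the sum is therefore again a sum of martingale differences, and Burkholder's inequality applies.

Say that a statistic $Y$ of length $\tau$ *measures* $f$ if
$$Y=O_*(1)\qquad\text{and}\qquad\mathbb E_bY=f(b)+O_*(\sqrt\tau).$$

**Lemma 1.** *Let $Y,Y'$ have length $\tau\to0$ and measure $f,f'$. Put $N=\lceil\tau^{-1/2}\rceil$ and $T=N\tau$. Split $4N$ consecutive windows into four consecutive blocks of $N$, with block averages $\bar Y_l,\bar Y'_l$. Then*
$$Z=\frac{(\bar Y_3-\bar Y_2)(\bar Y'_4-\bar Y'_1)}{T}$$
*has length $4T$ and measures $\Gamma(f,f')$.*

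*Proof.* Let $\phi(b)=\mathbb E_bY$. On window $i\in\{0,\dots,4N-1\}$, write $Y_i=\phi(X_{i\tau})+e_i$. The $e_i$ are martingale differences. Let $\bar W_l$ and $\bar e_l$ be the block averages of $W_{i\tau}$ and $e_i$. Since $1/N\le T$, the rules give
$$\bar Y_l=\phi(b)+\nabla\phi(b)^\top\bar W_l+\bar e_l+O_*(T),\qquad \bar W_l,\ \bar e_l=O_*(\sqrt T). \tag{2}$$
The same holds for $Y'$. Hence $Z=O_*(1)$. With $D=\bar W_3-\bar W_2$ and $D'=\bar W_4-\bar W_1$,
$$T\,\mathbb E_bZ=\mathbb E_b\big[(\nabla\phi^\top D+\bar e_3-\bar e_2)(\nabla\phi'^\top D'+\bar e'_4-\bar e'_1)\big]+O_*(T^{3/2}).$$

Here $D$ averages Brownian increments over intervals of length $T$ inside $[T,3T]$, while $D'$ averages increments over intervals containing $[T,3T]$. Thus $\mathbb E[DD'^\top]=TI$.

The noise terms in the two factors come from different windows and are uncorrelated. Moreover, $D$ is uncorrelated with $\bar e'_1$, which is determined by time $T$. It is also uncorrelated with $\bar e'_4$, which is centered given the past at time $3T$.

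It remains to pair $\bar e_3-\bar e_2$ with $D'$. For $i$ in block 2 or 3, only the Brownian increment over window $i$ contributes, so
$$\mathbb E_b[e_iD']=\mathbb E_b\,\chi(X_{i\tau}),\qquad\text{where }\chi(b)=\mathbb E_b[YW_\tau]=O_*(\sqrt\tau)=O_*(T).$$
By rule 2, this equals $\chi(b)+O_*(T^{3/2})$. The leading terms of blocks 2 and 3 cancel. Therefore
$$\mathbb E_bZ=\nabla\phi^\top\nabla\phi'+O_*(\sqrt T)=\Gamma(f,f')+O_*(\sqrt T).\qquad\square$$

The label of experiment $i$ within one round has length $\tau_1=p\varepsilon$ and measures $h_i$. A statistic that measures $f$ still does so when regarded as having a greater length. By induction, every $f\in\mathcal T_j$ is measured by a statistic of length $\tau_j$, where
$$\tau_{j+1}=4\lceil\tau_j^{-1/2}\rceil\tau_j\asymp\varepsilon^{2^{-j}}.$$

Let $\hat f_k$ average this statistic over $N=\lceil\tau_j^{-1/2}\rceil$ consecutive windows ending at the last completed round. Let $b$ be the state at their start, and $T=N\tau_j\asymp\varepsilon^{2^{-j}}$. By (2) and rule 2, both $\hat f_k$ and $f(\beta_k)$ equal $f(b)+O_*(\sqrt T)$. Integrating over $b\sim\mathcal N(\beta_*,I)$ proves the theorem. $\square$

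## B Adapted Coordinates

A non-zero analytic function on a connected open set vanishes only on a null set. Applying this to minors shows that
$$U=\{b:\dim E_j(b)=r_j\text{ for all }j\}$$
is open and has full measure. Only finitely many $j$ matter here, as the ranks are non-decreasing and bounded.

Given $b\in U$, choose brackets $z_1,\dots,z_r$ with independent gradients at $b$, such that the first $r_j$ belong to $\mathcal T_j$ for every $j$. Complete them by linear functions to coordinates $z_1,\dots,z_d$. These map a neighborhood of $b$ in $U$ diffeomorphically onto an open cube. We call this neighborhood a *chart*.

On a chart, an analytic function whose gradient lies almost everywhere in $E_j$ depends only on $z_1,\dots,z_{r_j}$. For two such functions,
$$\Gamma(f,f')=\sum_{a,a'\le r_j}\frac{\partial f}{\partial z_a}\frac{\partial f'}{\partial z_{a'}}\,\Gamma(z_a,z_{a'}). \tag{3}$$
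Every element of $\mathcal T_{j+1}$ is thus locally a function of the $z_a$ and the $\Gamma(z_a,z_{a'})$ with $a,a'\le r_j$. It follows that
$$r_{j+1}\le r_j+\binom{r_j+1}{2}. \tag{4}$$

If $r_{j+1}=r_j$, then (3) shows that the functions of $z_1,\dots,z_{r_j}$ are closed under $\Gamma$, so $r_j=r$. Hence the first index $m$ with $r_m=r$ satisfies $m\le d$.

Split the coordinates into blocks. For $i\le m$, block $i$ has indices $r_{i-1}+1,\dots,r_i$, where $r_0=0$. Block $m+1$ has the remaining indices.

By Itô's formula, the coordinates $Z_t$ of $X_t$ satisfy
$$dZ=\mu(Z)\,dt+S(Z)\,dB \tag{5}$$
while in the chart. Here $B$ is a Brownian motion, and $S$ is the lower-triangular Cholesky factor of $[\Gamma(z_a,z_{a'})]$. The first $r_i$ rows of $S$ are determined by the leading $r_i\times r_i$ submatrix, whose entries lie in $\mathcal T_{i+1}$. Consequently:

> **(T)** The outputs depend only on block 1. For $i\le m$, the rows of $S$ in block $i$ depend only on blocks $1,\dots,\min(i+1,m)$.

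We restrict to a closed subcube $Q$, and extend $\mu$, $S$, $h_i$ and $g$ to $\mathbb R^d$ by clipping each coordinate to $Q$. The extensions are bounded and Lipschitz, $S^{-1}$ is bounded, and (T) still holds. We write $Q/2$ for the concentric cube of half the size.

## C Proof of Theorem 2

We construct a second trajectory that ends at a different target value but is almost equally compatible with the labels.

**Localization.** Suppose first that the depth $j$ is finite. By its minimality, there are a component of $g$, again denoted $g$, a cube $Q$ as above, and a coordinate vector $e$ outside blocks $1,\dots,j-1$ such that $|\partial_eg|\ge c_1>0$ on $Q$. For $j=1$ this holds because $g$ is non-constant. Put
$$\lambda_i=\varepsilon^{-2^{-i}},\qquad T=1/\lambda_j,\qquad\text{so that }\lambda_i^2=\lambda_{i-1}.$$

With a probability $c_0>0$ independent of $k$ and $\varepsilon$, the state at time $k\varepsilon-T$ lies in $Q/2$. Condition on the entire past up to that time, on this event, and restart the clock. The probability of leaving $Q$ by time $T$ tends to zero uniformly as $T\to0$. We may therefore work with the extended system (5), at a vanishing cost in probability.

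**The Coupling.** Fix $\eta\in(0,1)$. Let $u^i$ denote the projection of a vector $u$ on block $i$. Define $\tilde Z=Z+u$, where $u_0=0$ and
$$du=v\,dt+\big(S(Z+u)-S(Z)\big)\,dB,\qquad v=\eta T^{-1/2}e-\sum_{i<j}\lambda_iu^i. \tag{6}$$
Constants below do not depend on $\eta$, $T$ or $\varepsilon$. By Itô's formula,
$$\tfrac{d}{dt}\mathbb E|u|^2\le2\eta T^{-1/2}\mathbb E|u|+C\,\mathbb E|u|^2\le\eta^2+(T^{-1}+C)\,\mathbb E|u|^2.$$
Gronwall's inequality gives
$$\sup_{t\le T}\mathbb E|u_t|^2\le C\eta^2T. \tag{7}$$

Let $M_i=\sum_{l\le i}\sup_{t\le T}\mathbb E|u^l_t|^2$. For $l<j$, property (T) gives
$$\tfrac d{dt}\mathbb E|u^l|^2\le-2\lambda_l\,\mathbb E|u^l|^2+CM_{l+1},$$
so $\sup_t\mathbb E|u^l_t|^2\le CM_{l+1}/\lambda_l$. Since $\lambda_l$ decreases in $l$, summing over $l\le i$ yields
$$M_i\le CM_{i+1}/\lambda_i,\qquad\text{that is,}\qquad \lambda_i^2M_i\le C\lambda_{i+1}^2M_{i+1}\qquad(i<j).$$
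By (7), $\lambda_j^2M_j\le C\eta^2/T$. Downward induction now gives
$$\lambda_i^2M_i\le C\eta^2/T\qquad(1\le i\le j). \tag{8}$$

**The Trajectories Have Similar Laws.** The process $\tilde Z$ solves (5) with $dB$ replaced by $dB+\alpha\,dt$, where
$$\alpha=S(\tilde Z)^{-1}\big(v+\mu(Z)-\mu(\tilde Z)\big).$$
We use a standard consequence of Girsanov's theorem (see [14, App. A]). For adapted $\alpha$, the law of $B+\int\alpha\,dt$ has relative entropy at most $\frac12\mathbb E\int_0^T|\alpha|^2dt$ with respect to Wiener measure. Since (5) has a unique strong solution, (7) and (8) give
$$\mathrm{KL}\big(\mathrm{Law}(\tilde Z)\,\|\,\mathrm{Law}(Z)\big)\le C\Big(\eta^2+T\sum_{i<j}\lambda_i^2M_i+\eta^2T^2\Big)\le C\eta^2. \tag{9}$$

**The Labels Have Similar Laws.** Let $Y$ and $\tilde Y$ be the transcripts of the policy, including its final estimate, when it faces $Z$ and $\tilde Z$. At most $2nT/\varepsilon=2nT\lambda_1^2$ labels are collected. By (T), the two means of any label at time $t$ differ by at most $C|u^1_t|$, whichever experiment is selected. The chain rule for relative entropy, conditionally on both trajectories, gives
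$$\mathrm{KL}\big(\mathrm{Law}(\tilde Z,Y)\,\|\,\mathrm{Law}(\tilde Z,\tilde Y)\big)\le CT\lambda_1^2M_1\le C\eta^2. \tag{10}$$

The pairs $(\tilde Z,\tilde Y)$ and $(Z,Y)$ arise by applying the same Markov kernel to $\tilde Z$ and $Z$. By (9), (10) and Pinsker's inequality, we can fix $\eta$ so that
$$d_{\rm TV}\big(\mathrm{Law}(\tilde Z,Y),\mathrm{Law}(Z,Y)\big)\le0.1. \tag{11}$$

**The Targets Differ.** We have $\mathbb E|u_T-\eta\sqrt T e|^2\le C\eta^2T^2$. For blocks below $j$, this follows from (8). For the others, it follows from (6), (7) and Itô's isometry. Hence, as $T\to0$,
$$\frac{g(\tilde Z_T)-g(Z_T)}{\eta\sqrt T}-\partial_eg(Z_0)\to0$$
in probability, uniformly over $Z_0\in Q/2$.

Put $\delta=c_1\eta\sqrt T/4$. For small $T$, the two targets differ by at least $2\delta$ with probability at least $0.9$. Let $P=\mathbb P(|\hat g(Y)-g(Z_T)|\ge\delta)$. The triangle inequality and (11) give $0.9\le P+(P+0.1)$, so $P\ge0.4$. Removing the localization leaves probability at least $0.3c_0$. Since $\delta^2\asymp\varepsilon^{2^{-j}}$, this proves the first claim.

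**Infinite Depth.** Now $e$ can be chosen in block $m+1$. Use (6) with $v=\eta T^{-1/2}e$. By (T) and uniqueness of solutions, $u^1,\dots,u^m$ vanish identically, so the left side of (10) is zero. The other estimates hold as before, without the feedback terms. We may thus take $T\le t_0$ to be a small constant independent of $\varepsilon$. $\square$

## D Proof of Theorem 3 and Corollary 1

### D.1 Twins

Write $\Phi=\Phi_{m+1}$. Call $b,b'\in U$ *twins* if there are a vector $z=(z_1,\dots,z_r)$ of brackets in $\mathcal T_m$ and an analytic map $\Psi$ such that
$$z(b)=z(b'),\qquad \Phi=\Psi\circ z\ \text{ near both }b\text{ and }b'.$$
Since $\Phi$ has rank $r$, so does $z$ at both points. Points near $b$ and $b'$ with equal values of $z$ are again twins. By Fubini's theorem in local coordinates, we obtain:

> **(D)** For any set $A$ of full measure, every pair of twins is a limit of pairs of twins in $A\times A$.

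**Lemma 2.** *An analytic function is drift-identifiable if and only if it takes equal values at all twins. Such functions have depth at most $m$, and the scalar ones are closed under $\Gamma$.*

*Proof.* Call an analytic function *invariant* if it takes equal values at all twins. Two points of a chart with the same first $r$ coordinates are twins. Invariant functions therefore have depth at most $m$.

An invariant function is then the same function of $z$ near two twins. The entries $\Gamma(z_a,z_{a'})$ are components of $\Phi$, so (3) shows that invariant functions are closed under $\Gamma$. As the $h_i$ are invariant, so are all brackets. By (D) and continuity, every drift-identifiable function is invariant.

Conversely, let $g$ be invariant, of depth $j\le m$. Cover $U$ by countably many compact subcubes $K_1,K_2,\dots$ of charts. On $K_l$ we have $g=\psi_l\circ\Phi_j$, where $\psi_l$ is made globally Lipschitz by clipping. For $b\in U$, let $l(b)$ be the first $l$ with $\Phi(b)\in\Phi(K_l)$. We claim that
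$$g(b)=\psi_{l(b)}(\Phi_j(b))\qquad\text{for almost every }b. \tag{12}$$

On the chart containing $K_l$, write $\Phi=\Psi\circ z$, with $\Psi$ analytic on an open cube $V\subset\mathbb R^r$. The function $\Phi-\Psi\circ z$ is analytic on the open set $z^{-1}(V)\subset\mathbb R^d$. On each connected component, it vanishes either identically or on a null set.

It vanishes at $b$ whenever $\Phi(b)=\Phi(b')$ for some $b'\in K_l$. Hence almost every such $b$ is a twin of the corresponding $b'$, and then $g(b)=g(b')=\psi_l(\Phi_j(b))$. This proves (12), whose right side is a Borel function of $\Phi(b)$. $\square$

### D.2 Proof of Part (a)

By Lemma 2, $j\le m\le d$. Use Thm. 1 at levels $j$ and $m+1$ to obtain estimates $\hat\Phi_j$ and $\hat\Phi$. Put $\theta=1/\log(1/\varepsilon)$. Let $\hat l$ be the first $l$ with $\operatorname{dist}(\hat\Phi,\Phi(K_l))\le\theta$, or $1$ if there is none. Output
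$$\hat g_k=\psi_{\hat l}(\hat\Phi_j).$$

We have $\hat l=l(\beta_k)$ whenever $\|\hat\Phi-\Phi(\beta_k)\|\le\theta$ and $\Phi(\beta_k)$ is at distance more than $2\theta$ from the compact set $\bigcup_{l<l(\beta_k)}\Phi(K_l)$. That distance is almost surely positive, and its law does not depend on $k$ or $\varepsilon$. Both events therefore have probability tending to one, uniformly in $k\ge k_\varepsilon$.

On these events, (12) gives
$$\|\hat g_k-g(\beta_k)\|\le\operatorname{Lip}(\psi_{l(\beta_k)})\,\|\hat\Phi_j-\Phi_j(\beta_k)\|.$$
The first factor is finite and has a fixed law. The second has mean square $O(\varepsilon^{2^{-j}})$. $\square$

### D.3 Proof of Part (b)

By Lemma 2, there are twins $b,b'$ with $\Delta=\|g(b)-g(b')\|>0$. Complete $z$ to coordinates near each of them, and center both systems at the origin. Choose a common closed cube $Q$ on which $g$ stays within $\Delta/4$ of $g(b)$ and $g(b')$, respectively.

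Let $S,S'$ be the clipped Cholesky factors in the two systems. Their first $r$ rows, as well as the outputs $h_i$, are the same functions of the first $r$ coordinates. Consider the reference processes
$$dZ=-\kappa Z\,dt+S(Z)\,dB,\qquad dZ'=-\kappa Z'\,dt+S'(Z')\,dB,$$
with $Z_0=Z'_0$ uniform on $Q/2$. Their first $r$ coordinates coincide. With common label noise and randomization, any policy produces the same estimate in both.

Fix $\kappa$ so large that both processes stay in the interior of $Q$ on $[0,t_0+1]$ with probability at least $1/2$. To see that this is possible, let $N_t=\int_0^tS(Z)\,dB$. Integration by parts gives
$$Z_t-e^{-\kappa t}Z_0=e^{-\kappa t}N_t+\int_0^t\kappa e^{-\kappa(t-s)}(N_t-N_s)\,ds.$$
Its norm is at most $C\kappa^{-1/3}$ times the $1/3$-Hölder norm of $N$. As $S$ is bounded, Kolmogorov's criterion shows that this Hölder norm is bounded in probability, uniformly in $\kappa$.

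When both processes stay in $Q$, their targets are at least $\Delta/2$ apart. Hence, in one of the two systems, with probability at least $1/4$ the path stays in $Q$ and the error at stage $k_\varepsilon$ is at least $\Delta/4$.

On paths staying in $Q$, the reference law has a density $\mathcal D$ with respect to the true law of $X$ on $[0,t_0+1]$. Indeed, the initial law is absolutely continuous, the diffusion coefficients agree, and the drifts differ by a bounded amount, so Girsanov's theorem applies. The density depends neither on $\varepsilon$ nor on the policy. For the event $\mathcal E$ that the error is at least $\Delta/4$,
$$\tfrac14\le\mathbb E[\mathcal D\,1_{\mathcal E}]\le M\,\mathbb P(\mathcal E)+\mathbb E[\mathcal D\,1_{\mathcal D>M}].$$
Choose $M$ so that the last term is at most $1/8$ in both systems. Then $\mathbb P(\mathcal E)\ge1/(8M)$. $\square$

### D.4 Proof of Corollary 1

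An isometry that preserves the outputs preserves all brackets. It therefore preserves every drift-identifiable target almost everywhere, and by continuity everywhere.

Conversely, let $b,b'$ be twins. As $r=d$, there is a local diffeomorphism $R$ with $R(b)=b'$ and $z\circ R=z$. Then $\Phi\circ R=\Phi$ near $b$, so $Dz\,Dz^\top$ takes the same value at $\beta$ and $R(\beta)$. Together with $Dz(R(\beta))\,DR(\beta)=Dz(\beta)$, this gives $DR\,DR^\top=I$.

Thus $R$ is locally the restriction of a Euclidean isometry. This isometry preserves each $h_i$ near $b$, and by analyticity everywhere. A target preserved by all such isometries therefore agrees at twins, and Lemma 2 applies. $\square$

## E Proof of Theorem 4

We first show that the result of a gradient step is drift-identifiable. We then read the first layer from the singularities of this result as a function of a complex step size. A second gradient step moves a candidate input to an arbitrary input.

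**Lemma 3.** *If the scalar analytic functions $f,f'$ are drift-identifiable, so is $\beta\mapsto f'(\beta+s\nabla f(\beta))$ for every real $s$.*

*Proof.* Locally, for small $s$, the method of characteristics solves $\partial_su_s=-\frac12\Gamma(u_s,u_s)$ with $u_0=f$, and gives $\nabla u_s(\beta+s\nabla f(\beta))=\nabla f(\beta)$. Hence
$$\frac{d^l}{ds^l}f'(\beta+s\nabla f(\beta))\Big|_{s=0}=\big[(\partial_s+\Gamma(u_s,\cdot))^lf'\big](\beta)\Big|_{s=0}.$$
Using the equation to eliminate $s$-derivatives, the right side becomes a fixed linear combination of iterated $\Gamma$-products of $f$ and $f'$. By Lemma 2, it takes equal values at twins. The two analytic functions of $s$ associated with a pair of twins therefore coincide. $\square$

**Generic Parameters.** Let $L$ be the number of hidden layers, and let $\Theta$ be the first-layer matrix, including its bias column. Fix $i$ and consider
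$$\varphi_\beta(s)=h_i(\beta+s\nabla h_i(\beta)).$$
Along this line, each weight has the form $w+s\dot w$, and each first-layer pre-activation at $x_i$ has the form $\zeta_a+s\dot\zeta_a$. Almost every $\beta$ satisfies:

- **(G1)** All weights and all $\dot\zeta_a$ are non-zero, and the ratios $\zeta_a/\dot\zeta_a$ are distinct.
- **(G2)** The weights $w,w'$ of any two distinct edges leaving the same hidden unit satisfy $w\dot w'\ne w'\dot w$.

Each condition excludes the zeros of an analytic function, so it suffices to satisfy them one at a time. Let $\gamma_a$ be the derivative of the output with respect to the pre-activation of unit $a$. In the first layer, $\dot\zeta_a=|\bar x_i|^2\gamma_a$. For an edge into $a$, $\dot w$ equals $\gamma_a$ times the activation of its source.

Take all weights positive, with biases making all pre-activations non-zero. Then every $\gamma_a$ is positive. Now let $a,a'$ be distinct units in one hidden layer. Setting the outgoing weights of $a$ to zero makes $\gamma_a=0$ and leaves $\gamma_{a'}>0$. This gives $\zeta_a\dot\zeta_{a'}\ne\zeta_{a'}\dot\zeta_a$ in the first layer, and (G2) for edges into $a,a'$ in later layers.

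**Singularities.** Assume (G1) and (G2), and let $s$ be complex. Put $\Sigma_0=\emptyset$. The pre-activations of layer $l$ are holomorphic off $\Sigma_{l-1}$. Let $\Sigma_l$ consist of $\Sigma_{l-1}$ and the zeros of their hyperbolic cosines.

These cosines do not vanish for real $s$. By induction, $\Sigma_l$ is closed, countable and disjoint from $\mathbb R$, its complement is connected, and its accumulation points lie in $\Sigma_{l-1}$.

Let $\Sigma^*\subseteq\Sigma_L$ be the set of points near which $\varphi_\beta$ is unbounded. It is determined by the restriction of $\varphi_\beta$ to $\mathbb R$, since two such continuations agree off a closed countable set. We claim that passing to accumulation points $L-1$ times turns $\Sigma^*$ into exactly $\Sigma_1$. The result is contained in $\Sigma_1$ by the preceding paragraph.

For the converse, call $s_0\in\Sigma_l\setminus\Sigma_{l-1}$ *good* if exactly one activation of layer $l$ has a pole there, and this pole is simple. By (G1), all points of $\Sigma_1$ are good. A good point of layer $L$ is a pole of $\varphi_\beta$, because $w+s_0\dot w\ne0$ when $w\ne0$ and $s_0\notin\mathbb R$.

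It remains to show that a good point $s_0$ of layer $l<L$ is a limit of good points of layer $l+1$. Near $s_0$, the pre-activation of unit $a$ in layer $l+1$ is
$$\xi_a(s)=\frac{c\,(w_a+s_0\dot w_a)}{s-s_0}+O(1),\qquad c\ne0,$$
where $w_a$ is the weight from the singular unit. For $a'\neq a$, the ratio of the two numerators is not real, since (G2) gives
$$\operatorname{Im}\big[(w_{a'}+s_0\dot w_{a'})\overline{(w_a+s_0\dot w_a)}\big]=(w_a\dot w_{a'}-w_{a'}\dot w_a)\operatorname{Im}s_0\ne0.$$

The function $1/\xi_a$ is locally invertible at $s_0$. Hence $\xi_a$ takes every sufficiently large value in $\mathrm i\pi(\mathbb Z+\frac12)$ near $s_0$, with non-zero derivative. At these points $\xi_{a'}/\xi_a$ is not real, so no other pre-activation of the layer is purely imaginary. These points are good and converge to $s_0$, proving the claim.

**Recovering Predictions.** The function $\varphi_\beta$ thus determines
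$$\Sigma_1=\bigcup_a\Big\{\frac{\mathrm i\pi(\nu+\frac12)-\zeta_a}{\dot\zeta_a}:\nu\in\mathbb Z\Big\}.$$
These progressions lie on the distinct vertical lines $\operatorname{Re}s=-\zeta_a/\dot\zeta_a$ and have spacings $\pi/|\dot\zeta_a|$. They determine the numbers $|\zeta_a|$, and hence $q_i=|\Theta\bar x_i|^2$.

By Lemma 3, twins have the same function $\varphi$. So $q_i$ agrees at generic twins and, by (D), at all twins. By Lemma 2, $q_i$ is drift-identifiable, and so is
$$\Gamma(q_i,q_{i'})=4(\bar x_i^\top\bar x_{i'})\,\bar x_i^\top\Theta^\top\Theta\,\bar x_{i'}.$$
The assumptions on the candidates now imply that every entry of $\Theta^\top\Theta$ is drift-identifiable.

Given $x$, choose a symmetric matrix $A$ with $A\bar x_1=(x,1)-\bar x_1$, and let $f=\frac12\operatorname{tr}(A\Theta^\top\Theta)$. The step $\beta\mapsto\beta+\nabla f(\beta)$ replaces $\Theta$ by $\Theta(I+A)$ and changes nothing else. Therefore
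$$h_1(\beta+\nabla f(\beta))=h(x,\beta),$$
and Lemma 3 completes the proof. $\square$

## F Proof of Theorem 5

The depth of $\beta$ is the least $j$ with $r_j=d$.

**Part (a).** We have $r_1\le p$, and (4) gives $r_{i+1}+1\le(r_i+1)^2$. For finite $j$ it follows that $d+1\le(p+1)^{2^{j-1}}$, which is the claim. For infinite $j$ there is nothing to prove. Inequality (4) also gives $r_2\le p(p+3)/2$.

For part (b), note that $r_j=d$ means the non-vanishing of a polynomial in $b$ and the model coefficients. If it holds for one quadratic model, it holds for almost every one.

**Identifiability.** The diagonal example of Sec. 4.2 shows that $r=d$ generically. By Cor. 1, it suffices to show that an isometry $R\beta=O\beta+c$ preserving $h_1,h_2$ is the identity.

The matrix $O$ commutes with $A_1$ and $A_2$. Generically, $A_1$ has simple spectrum and $A_2$ has no zero entry in its eigenbasis, so $O=\pm I$. Generically, $h_1$ and $h_2$ also have unique and distinct critical points. Since $R$ fixes both, it is the identity.

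**Depths One and Two.** For $d\le p$, take $h_i(b)=b_i$ for $i\le d$. For $p<d\le p(p+3)/2$, assign to each coordinate $l>p$ a distinct pair $i(l)\le i'(l)$ in $\{1,\dots,p\}$, and let
$$h_i(b)=b_i+\sum_{l:\,i(l)=i}b_{i'(l)}\,b_l.$$
At the origin, $\nabla h_i=e_i$, and $\nabla\Gamma(h_{i(l)},h_{i'(l)})$ equals $e_l$ or $2e_l$. Thus $r_2=d$. The bounds on $r_1$ and $r_2$ above give the converses.

**General Depth.** Let $q=\lfloor p/6\rfloor\ge2$. Split $\mathbb R^d$ into three coordinate subspaces $V_1,V_2,V_3$ whose dimensions differ by at most one. Denote the standard basis of $V_u$ by $e^u_0,e^u_1,\dots$.

For $u\ne v$ and a digit $a\in\{0,\dots,q-1\}$, let $P^{uv}_a$ send $e^v_l$ to $e^u_{ql+a}$, or to zero if that index is out of range. Let it vanish on the other two subspaces. For any matrix $P$, write $[P]$ for the form $b^\top Pb$. Take the $6q\le p$ forms $[P^{uv}_a]$ as outputs, and set any remaining outputs to zero.

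If $P:V_v\to V_u$ and $P':V_w\to V_v$ with $u,v,w$ distinct, then $(P+P^\top)(P'+P'^\top)=PP'$. Hence
$$\Gamma([P],[P'])=[PP'].$$
By induction, for every $u\ne w$ and every string of $2^{j-1}$ digits, $\mathcal T_j$ contains a form $[P]$, where $P:V_w\to V_u$ is a product of maps carrying these digits in order.

Suppose $q^{2^{j-1}}\ge d$, and evaluate the gradient $(P+P^\top)b$ at $b=e^1_0+e^2_0+e^3_0$. For $0<l<\dim V_u$, use the base-$q$ digits of $l$, padded with leading zeros. All intermediate indices are at most $l/2$ and so stay in range. Therefore $Pb=e^u_l$, while $P^\top b=0$ because $l>0$.

The all-zero strings give the vectors $e^u_0+e^w_0$, which span the remaining three directions. Thus $r_j=d$.

Since $d>q$, the least $j$ with $q^{2^{j-1}}\ge d$ satisfies $2^{j-2}<\log d/\log q$. This gives the stated bound. $\square$

## G Limitations

Our results are asymptotic in $\varepsilon$, and we do not control how the constants depend on the model. At large depth the rates are too slow for practical use. The bracket estimators are explicit, but the maps that convert brackets into a general target need not be efficiently computable.

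The general upper bound holds in probability. We prove the matching mean-square bound only for targets that are Lipschitz functions of $\Phi_j$.

Thm. 3(b) concerns horizons of order $1/\varepsilon$. For a target of finite depth that is not drift-identifiable, we do not exclude that an unbounded history, together with knowledge of $\beta_*$, separates twins. Thms. 1, 2 and 3(a) hold uniformly over all $k\ge k_\varepsilon$, and hence also in steady state.

Finally, the information beyond the first level comes from knowing the covariance of the drift. We do not treat unknown drift covariances, changing candidate sets, or non-analytic activations such as ReLU.
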